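# A Normal Form for Powers of Valuated Bimatroids and the Maximum Degree of Minors of Long Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that every valuated bimatroid is eventually monomial. Let $w$ be a valuated bimatroid whose rows and columns are indexed by the same $n$-element set, with $w(\emptyset,\emptyset)=0$. There are valuated bimatroids $U,V$ and a weighted permutation $D$ of at most $n$ elements such that $w^N=U*D^{N-N_0}*V$ for all $N\ge N_0$. The threshold $N_0=O(n^9)$ does not depend on the weights, and $w$ need not be representable.

Consequently, any value of $w^N$, and its entire sequence of maximum degrees, can be computed from a value oracle in time polynomial in $n$ and $\log N$. As an application, we compute the Smith–McMillan form at infinity of a chain of $N$ identical polynomial blocks, coupled through independent parameters, with a number of arithmetic operations polynomial in the block size, the degree and $\log N$.

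**Keywords** Valuated bimatroid · Degree of minor · Max-plus algebra · Smith–McMillan form at infinity

## 1 Introduction

The maximum degrees $\delta_1,\delta_2,\dots$ of the minors of a rational matrix determine its structure at infinity, which is needed in control theory and in the analysis of differential-algebraic equations. Murota–Sato [15] compute this entire sequence by combinatorial relaxation, using the fact that the degrees of minors form a valuated bimatroid [11].

Large models often consist of one component repeated many times. The simplest case is a cascade
$$A(x)\,\Xi_1\,A(x)\,\Xi_2\cdots\Xi_{N-1}\,A(x),$$
where $A(x)$ is $n\times n$ and the $\Xi_t$ are diagonal matrices of independent parameters. If $w$ is the valuated bimatroid of $A(x)$, the Cauchy–Binet formula shows that the cascade has the valuated bimatroid $w^N$. An algorithm that writes out the cascade takes time at least $N$. Repeated squaring avoids this, but handles tables of size $\binom nk^2$ for the minors of order $k$. We ask whether the powers of $w$ have a short description, as the powers of a matrix do through its Jordan form.

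Two special cases have been studied. Minors of order one are governed by the powers of a max-plus matrix. For these we have the cyclicity theorem (Cohen–Dubois–Quadrat–Viot [2]) and the expansions of Nachtigall [16] and Sergeev–Schneider [20], which hold after $O(n^2)$ steps. Nishida [17] relates their growth rates to the characteristic maxpolynomial [3]. For bimatroids without valuation (Kung [9], Schrijver [19]), Murota [10] analyzed the ranks of powers and the eigensets. In addition, Orlin [18] solved the average cost problem for periodic flows over an infinite horizon. Recent work on valuated bimatroids and their products includes [7,8]. To our knowledge, no algorithm polynomial in $n$ and $\log N$ was known for minors of arbitrary order, even when $w$ comes from weighted bipartite matching.

Our main result (Theorem 1) is the identity
$$w^N=U*D^{N-N_0}*V\qquad(N\ge N_0=O(n^9)),$$
valid for minors of all orders at once. The order of the permutation $D$ can be superpolynomial in $n$, so the identity does not come from waiting for a state to repeat. The proof has three steps.

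**Step 1:** Extract at most $n$ periodic augmenting paths, called threads, from the principal minors of $w$.

**Step 2:** Show that, away from its two ends, some optimal solution for $w^N$ is a superposition of whole threads.

**Step 3:** Replace the middle of each thread by a single link, and prove by duality that the optimal value is unchanged.

Step 2 compares an optimal dual solution with periodic ones by taking minima and maxima. This device is familiar from Aubry–Mather theory [1].

Section 2 collects preliminaries. Section 3 proves the normal form and describes the algorithm, and Section 4 gives an example. Section 5 analyzes the complexity and treats chains of polynomial matrices. Section 6 concludes the paper.

## 2 Preliminaries

### 2.1 Valuated Bimatroids and Their Products

Let $\omega$ be a set function with values in $\mathbb R\cup\{-\infty\}$. Its *bases* are the sets of finite value. It is a *valuated matroid* [4] if it has a base and, for any bases $B,B'$ and $a\in B\setminus B'$, some $b\in B'\setminus B$ satisfies
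$$\omega(B-a+b)+\omega(B'+a-b)\ge\omega(B)+\omega(B').\tag{1}$$
A function $w:2^R\times2^C\to\mathbb R\cup\{-\infty\}$ with $w(\emptyset,\emptyset)$ finite is a *valuated bimatroid* [11] if $\omega((R\setminus I)\sqcup J)=w(I,J)$ is a valuated matroid on $R\sqcup C$. We put
$$\delta_k(w)=\max_{|I|=|J|=k}w(I,J),\qquad (w*w')(I,J)=\max_S\,\{w(I,S)+w'(S,J)\}.$$
The product is again a valuated bimatroid [13]. A rational matrix gives the example $w(I,J)=\deg\det A[I,J]$.

For a vector $p$, a base is *$p$-optimal* if it maximizes $\omega(B)-p(B)$. We use the following standard facts [12,13,14].

- (F1) A base is $p$-optimal if and only if no single exchange improves it. The $p$-optimal bases form a matroid.
- (F2) The function $p\mapsto\max_B\{\omega(B)-p(B)\}$ is submodular with respect to the componentwise minimum $\wedge$ and maximum $\vee$.
- (F3) Valuated matroids are the M-concave functions on 0-1 vectors. M-concavity is preserved by direct sums, addition of linear functions, nonempty restrictions to boxes, and aggregation of coordinates.
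- (F4) Given one base, $\omega$ can be maximized over the bases of a second matroid with polynomially many oracle calls, additions and comparisons.

### 2.2 Potentials

We need a strictly complementary form of the weight splitting theorem [12].

**Proposition 1** *Partition the ground set of $\omega$ into classes, and call a base feasible if it contains a prescribed number of elements of each class. If a feasible base exists, there is a vector $p$, constant on each class, with two properties.*

1. *A feasible base has maximum weight among the feasible bases if and only if it is $p$-optimal.*
2. *The convex hull of these bases meets the relative interior of the base polytope of the matroid of $p$-optimal bases.*

*Proof* Maximize the expected weight over probability distributions on bases that have the prescribed numbers in expectation. Take a strictly complementary pair of solutions of this linear program, with multipliers $p$. The support of the distribution is exactly the set of $p$-optimal bases, so its mean lies in the relative interior of their polytope. By the matroid intersection polytope theorem [5], the mean is a convex combination of feasible $p$-optimal bases. Both claims follow, since $p(B)$ is constant on feasible bases. □

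**Lemma 1** *Let $B$ be $m$-optimal, let $B'$ be $p$-optimal, and put $\Omega=\{p>m\}$.*

(a) *We have $|B'\cap\Omega|\le|B\cap\Omega|$. If equality holds, no base $B-a+b$ with $a\in\Omega$ and $b\notin\Omega$ is $m$-optimal.*

(b) *Suppose that $\Omega\cap(B\triangle B')=\emptyset$. Then $B'$ is $(p\wedge m)$-optimal and $B$ is $(p\vee m)$-optimal. If, moreover, $H\subseteq\Omega$ and $B\triangle H$ is $m$-optimal, then $B'\triangle H$ is $(p\wedge m)$-optimal, and hence*
$$\omega(B'\triangle H)-\omega(B')=\omega(B\triangle H)-\omega(B).$$

*Proof* (a) Move the potential linearly from $m$ to $p$. Fix a parameter value, and consider the matroid of bases optimal there. A base that is optimal just after this value minimizes the weight $p-m$ in that matroid. By the greedy algorithm, it has the smallest possible intersection with $\Omega$. Similarly, a base that is optimal just before this value has the largest intersection. Chaining these inequalities gives the first claim. Applying it to $B-a+b$ gives the second.

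(b) We have $p(B')+m(B)=(p\wedge m)(B')+(p\vee m)(B)$, so the first claim follows from (F2).

For the second, replace $m$ by $m+\eta$ with a small constant $\eta>0$, and let $\eta\to0$ at the end. Then $\bar p=p\wedge m$ equals $m$ on $\Omega$ and is smaller elsewhere. Put $\tilde B=B\triangle H$. Among the $\bar p$-optimal bases that agree with $B'$ outside $\Omega$, choose $\hat B$ closest to $\tilde B$. Note that $|\hat B\cap\Omega|=|\tilde B\cap\Omega|$.

Suppose that $b\in(\hat B\setminus\tilde B)\cap\Omega$. By (1), some $a\in\tilde B\setminus\hat B$ satisfies
$$0\le[\omega(\hat B-b+a)-\omega(\hat B)]+[\omega(\tilde B+b-a)-\omega(\tilde B)]\le(\bar p-m)(a)\le0.$$
Thus $a\in\Omega$ and $\hat B-b+a$ is $\bar p$-optimal, contrary to the choice of $\hat B$. Hence $\hat B=B'\triangle H$. □

### 2.3 Trajectories and Exchange Graphs

From now on $R=C=E$, $|E|=n$ and $w(\emptyset,\emptyset)=0$. A *node* is a pair $a=(e,t)\in E\times\mathbb Z$, and $\tau(a)=t$ is its time. *Slice* $t$ is $E_t=E\times\{t\}$. *Block* $t$ is the copy $\omega_t$ of $\omega$ with rows $E_t$ and columns $E_{t+1}$. Everything in this subsection also applies when linear functions are added to the $\omega_t$.

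For a set $X$ of nodes, put
$$B_t(X)=(E_t\setminus X)\cup(E_{t+1}\cap X).$$
We call $X$ a *trajectory* on a window $[\alpha,\beta]$ if $B_t(X)$ is a base for $\alpha\le t<\beta$. Its weight is $\sum_t\omega_t(B_t(X))$. Thus $w^N(I,J)$ is the maximum weight of a trajectory on $[0,N]$ with ends $I$ and $J$.

A potential $p$ on the nodes *certifies* $X$ if every $B_t(X)$ is $p$-optimal. By Proposition 1, a certificate exists if and only if $X$ is optimal for its ends.

The *exchange graph* $\Gamma(X)$ has an arc $(a,b)$ whenever $B_t(X)-a+b$ is another base of block $t$. Its cost is
$$c_X(a,b)=\omega_t(B_t(X))-\omega_t(B_t(X)-a+b).$$
To *flip* the arc is to perform this exchange. By (F1), $p$ certifies $X$ if and only if
$$p(a)-p(b)\le c_X(a,b)\quad\text{for all arcs }(a,b).\tag{2}$$
An arc with equality is *$p$-tight*. If $X$ is the unique optimum for its ends, Proposition 1 gives a certificate without tight arcs. In that case the certificates form a full-dimensional polyhedron.

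Paths may repeat nodes. A path from $a$ to $b$ *advances* by $\tau(b)-\tau(a)$ and *goes back* by $\tau(a)-\tau(b)$. Transposing $w$, reversing time and arcs, and negating potentials preserves all these notions. We call this the *mirror symmetry*.

Let $X,Y$ be trajectories. The nodes of $X\triangle Y$ are the *tokens* of $X$ relative to $Y$. An arc $(a,b)$ of $\Gamma(Y)$ is a *token arc* if $a,b$ are tokens and (1) holds with $B=B_t(Y)$ and $B'=B_t(X)$. By (1), every token outside the two end slices has an entering and a leaving token arc. If $p$ certifies $X$, every token arc satisfies
$$p(a)-p(b)\ge c_Y(a,b).\tag{3}$$
If also $m$ certifies $Y$, then $p-m$ is nonincreasing along token arcs, and it can stay constant only on $m$-tight ones.

We fix the constants
$$K=\kappa n^7,\quad L=(4n+1)(7K+1),\quad\Lambda=2L,\quad T_0=(6n+1)\Lambda,\quad T=(12n+3)\Lambda,$$
where the absolute integer constant $\kappa\ge2$ is chosen in Lemma 6. We say that $X$ is *forward* relative to $Y$ on a window if its token arcs there contain no cycle and no path going back by $\Lambda$ or more. This property passes to subwindows and is unaffected by linear changes of the weights.

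**Lemma 2** *Let $X$ be forward relative to $Y$ on $[\alpha,\beta]$. Let $p$ certify $X$, let $m$ certify $Y$, and suppose that $p\le m$ on slice $s$. Then, on $[s,\beta-\Lambda]$, we have $p\le m$ at all tokens, $p\wedge m$ certifies $X$, and $p\vee m$ certifies $Y$.*

*Proof* Suppose that $p>m$ at such a token, and trace entering token arcs from it. All nodes encountered have $p>m$, so we never meet slice $s$. As there is no cycle, we reach slice $\beta$. This gives a path going back by at least $\Lambda$, a contradiction. The remaining claims follow from Lemma 1(b). □

## 3 Normal Form and Algorithm

Let $\nu$ be the largest size of a set $Z$ with $w(Z,Z)$ finite. The *eigenvalues* of $w$ are the slopes, on the $\nu$ unit intervals of $[0,\nu]$, of the upper concave envelope of the points $(|Z|,w(Z,Z))$.

**Theorem 1** *Let $w$ be a valuated bimatroid on $(E,E)$ with $|E|=n$ and $w(\emptyset,\emptyset)=0$. There are a $\nu$-element set $\Theta$, a permutation $\sigma$ of $\Theta$, a $\sigma$-invariant function $\lambda:\Theta\to\mathbb R$ listing the eigenvalues, and valuated bimatroids $U$ on $(E,\Theta)$ and $V$ on $(\Theta,E)$ such that*
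$$w^N=U*D^{N-N_0}*V\qquad\text{for all }N\ge N_0:=2T=O(n^9).\tag{4}$$
*Here $D(S,S')=\sum_{\theta\in S}\lambda(\theta)$ if $S'=\sigma(S)$, and $D(S,S')=-\infty$ otherwise.*

Call $w$ *generic* if the finite points $(|Z|,w(Z,Z))$ are distinct and no three of them lie on a nonvertical line. We assume this until the last paragraph of Section 3.5.

### 3.1 Construction of Threads

Let $\emptyset=Z_0,Z_1,\dots,Z_r$ be the sets at the vertices of the envelope, in increasing size. They need not be nested. Put
$$q_j=|Z_j|-|Z_{j-1}|,\qquad\lambda_j=\frac{w(Z_j,Z_j)-w(Z_{j-1},Z_{j-1})}{q_j}.$$
Then $\lambda_1>\dots>\lambda_r$ and $\sum_jq_j=\nu$. Choose $v_j\in Z_j\setminus Z_{j-1}$, and write $\mathbf Z_j=Z_j\times\mathbb Z$.

**Lemma 3** *For each $j\ge1$ there is a potential $\pi_j$ with $\pi_j(e,t+1)=\pi_j(e,t)+\lambda_j$ that certifies both $\mathbf Z_{j-1}$ and $\mathbf Z_j$ and has the following properties.*

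1. *The tight arcs of $\Gamma(\mathbf Z_{j-1})$ form $q_j$ disjoint two-way infinite paths, which cover $\mathbf Z_{j-1}\triangle\mathbf Z_j$.*
2. *Each path repeats a lap of at most $n$ arcs that advances by $q_j$. It visits $v_j$ at the times of one residue class modulo $q_j$.*
3. *The $\pi_j$-optimal bases of block $t$ are exactly those obtained from $B_t(\mathbf Z_{j-1})$ by flipping a set of these arcs.*

*Moreover, every path in $\Gamma(\mathbf Z_r)$ advances by less than $n$.*

*Proof* Apply Proposition 1 to $w(I,J)-\lambda_j|J|$, requiring one of the two copies of each $e\in E$. This gives $\pi_j$. By genericity, the optimal feasible bases correspond to $Z_{j-1}$ and $Z_j$ only.

Let $\mathcal M$ be the matroid of $\pi_j$-optimal bases. By [5], the feasible part of its base polytope is the segment between these two bases. This segment meets the relative interior of the polytope. Hence both copies of any $e\notin Z_{j-1}\triangle Z_j$ are loops or coloops.

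Form a graph on the other connected components of $\mathcal M$. For each $e\in Z_{j-1}\triangle Z_j$, it has an edge joining the components of the two copies of $e$. The affine hull of a base polytope is given by one equation for each component. Therefore the circulation space of this graph is the direction space of the segment. It is spanned by one nowhere zero vector, so the graph is a single cycle. Each component thus consists of two parallel elements, which proves 3.

It also follows that, modulo the time shift, the tight arcs form one directed cycle through $Z_{j-1}\triangle Z_j$. Passing a node outside $\mathbf Z_{j-1}$ increases the block index by one, and passing a node inside decreases it by one. One lap therefore advances by $q_j$. This proves 1 and 2.

Finally, $\mathbf Z_r$ has a certificate of every sufficiently negative slope $\lambda$. By (2), a path from $(e,t)$ to $(e,t+\Delta)$ costs at least $-\lambda\Delta$, so $\Delta\le0$. Removing such subpaths from any path leaves fewer than $n$ arcs. □

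We call these $q_j$ paths the *threads of channel $j$*. There are $\nu$ threads in all. No segment of a thread goes back by more than $n$.

### 3.2 Comparison with a Thread

Let $Y$ be a periodic trajectory on $\mathbb Z$, and let $\theta$ be a thread that is a path of $\Gamma(Y)$. Let $\pi$ certify $Y$, with periodic reduced costs $c_Y(a,b)-\pi(a)+\pi(b)$. Denote by $d^+(z)$ the reduced distance from $z$ to $\theta$, and by $d^-(z)$ the reduced distance from $\theta$ to $z$. We assume:

- (T1) Flipping any set of arcs of $\theta$ in $B_t(Y)$ gives a $\pi$-optimal base.
- (T2) Every finite $d^\pm(z)$ is attained by a path staying within $K$ slices of $z$.

Infinite values of $d^\pm$ are replaced by a single constant, large enough not to affect any comparison on the finite window under consideration. For each $c\in\mathbb R$, both
$$m_c=\pi+c+d^+\qquad\text{and}\qquad\pi+c-d^-$$
certify $Y$, and $\theta$ is tight for both.

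Let $p$ certify a trajectory $X$ on $[\alpha,\beta]$, and put $u=p-\pi$. A slice is *$c$-low* if $u\le c+d^+$ on it, and *$c$-high* if $u\ge c-d^-$ on it. We say that $p$ *rises at $c$* if there are times
$$\alpha+\Lambda\le t,\qquad t+\Lambda\le t'\le\beta-\Lambda$$
such that slice $t$ is not $c$-high and slice $t'$ is not $c$-low.

**Lemma 4** *The following hold in $[\alpha,\beta]$.*

(a) *The $c$-low slices form an interval, and so do the $c$-high slices.*

(b) *Among any $L$ consecutive slices, one is $c$-low or $c$-high.*

(c) *If $u\le c$ on $\theta$ throughout $L$ consecutive slices, one of them is $c$-low.*

(d) *If $p$ rises at $c$, one of the first $L$ slices is $c$-low and one of the last $L$ slices is $c$-high.*

*Proof* Put $\Omega=\{u>c+d^+\}$ and $\Omega'=\{u<c-d^-\}$. These sets are disjoint. By Lemma 1(a), the integer
$$\varphi(t)=|X\cap\Omega\cap E_t|-|Y\cap\Omega\cap E_t|\in[-n,n]$$
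is nonincreasing in $t$. Moreover, no $m_c$-tight arc leaves $\Omega$ in a block where $\varphi$ does not drop.

(a) The function $\varphi$ vanishes at two low slices, and hence between them. From a node of $\Omega$ between them, follow a shortest path to $\theta$ and then follow $\theta$. This path is tight, so it reaches one of the two slices inside $\Omega$, which is impossible. The claim for high slices is the mirror image.

(b) A tight arc can leave $\Omega$ in at most $2n$ blocks. By symmetry, an arc tight for $\pi+c-d^-$ can enter $\Omega'$ in at most $2n$ blocks. So the given slices contain a window $[s,s+7K]$ with none of these blocks.

Suppose that $z\in\Omega$ lies on slice $s+2K$ and $z'\in\Omega'$ lies on slice $s+5K$. By (T2), there are $a\in\theta\cap\Omega$ and $b\in\theta\cap\Omega'$ within $K$ slices of $z$ and $z'$, respectively. Since $K>n$, the thread runs from $a$ to $b$ inside the window. It stays in $\Omega$, a contradiction.

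(c) For $\eta>0$, none of these slices is $(c+\eta)$-high. Apply (b) and let $\eta\to0$.

(d) By (b), choose slices $s<t<s''<t'<s'$, each low or high, with $s$ among the first $L$ and $s'$ among the last $L$. If $s$ were high, (a) would force $s''$ and $s'$ to be low, and then $t'$ would be low. So $s$ is low. By (a) again, $s'$ is not low, and hence it is high. □

We call $\theta$ *addable* to $X$, relative to $Y$, on a window if two conditions hold there. First, $\theta$ contains no token. Second, in every block, flipping any set of arcs of $\theta$ changes the weights of $B_t(X)$ and $B_t(Y)$ by the same amount. If $\theta$ is addable, then (2) shows that $p-\pi$ is nondecreasing along $\theta$ for every certificate $p$ of $X$.

**Lemma 5** *Let $X$ be forward relative to $Y$ on $[\alpha,\beta]$, and let $u$ be nondecreasing along the arcs of $\theta$ there. There are a number $c$ and a certificate $p'\le p$ of $X$ on $[\alpha,\beta-\Lambda]$ such that*

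- *$p'=p$ on slice $\alpha$ and at all tokens;*
- *$p'=p\wedge m_c$ on $[\alpha+\Lambda,\beta-\Lambda]$;*
- *$p'-\pi=c$ on $\theta$ in $[\alpha+2\Lambda,\beta-\Lambda]$.*

*If $u$ is strictly increasing along these arcs, then $\theta$ is addable on $[\alpha+2\Lambda,\beta-\Lambda]$.*

*Proof* Let $c$ be the value of $u$ at the last node of $\theta$ on slice $\alpha+\Lambda$. Then $u\le c$ on $\theta$ in the $L$ slices ending there. By Lemma 4(c), one of them, say $s$, is $c$-low. Define $p'=p$ up to slice $s$ and $p'=p\wedge m_c$ afterwards. The three claims follow from Lemma 2, because $u\ge c$ on $\theta$ in $[\alpha+2\Lambda,\beta-\Lambda]$.

In the strict case, this part of $\theta$ lies in $\{p>m_c\}$. By Lemma 2, that set contains no token in this window. Lemma 1(b) and (T1) give addability. □

### 3.3 Separation of Threads

The threads of one channel have the same mean weight, so an optimal trajectory may switch between them at an arbitrary time. We break these ties by a perturbation. It must separate all channels on a common polynomial scale. Otherwise a shortest path might wait for the phases of many channels to coincide.

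Fix $N$. For a function $\rho$ on the nodes, the *perturbed system* has weight $w(I,J)+\varepsilon\rho(I\times\{t\})$ in block $t$.

**Lemma 6** *There are a periodic $\rho$ and an ordering $\theta_1,\dots,\theta_\nu$ of the threads by nondecreasing channel with the following properties. Put $Y_0=\emptyset$ and $Y_i=Y_{i-1}\triangle\theta_i$. For all sufficiently small $\varepsilon>0$, in the perturbed system:*

(a) *Distinct trajectories with the same ends on a subwindow of $[0,N]$ have distinct weights. Every cycle of $\Gamma(Y_i)$ in $[0,N]$ has positive cost.*

(b) *For each $i\ge1$, some $\pi$ satisfies (T1) and (T2) for $Y_{i-1}$ and $\theta_i$. Moreover, no $m_c$-tight path goes back by more than $K+n$.*

*Proof* **Choice of $\rho$.** For each thread $\theta$, of channel $j$ say, choose $r_\theta$ independently and uniformly in $[0,2n^3]$. Place the reward $r_\theta$ on the nodes $(v_j,t)$ of $\theta$. Let $\rho$ be the sum of all these rewards, so that $|\rho|=O(n^4)$.

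For an arc, let $\gamma$ be the change of the $\rho$-term of its block when it is flipped. Let $\mu_\theta=O(n^4)$ be the mean of $\gamma$ along $\theta$ per unit of advance. The contribution of each reward to a given thread repeats after at most $n$ laps, and occurs at most once per lap. Hence a segment $Q$ of $\theta$ with advance $\Delta$ satisfies
$$\gamma(Q)=\mu_\theta\Delta+O(n^5).\tag{5}$$

For distinct threads $\theta,\theta'$ of channel $j$, the coefficient of $r_\theta$ in $\mu_\theta-\mu_{\theta'}$ is $1/q_j$. So $|\mu_\theta-\mu_{\theta'}|<2$ has probability at most $2/n^2$. There are fewer than $n^2/2$ pairs, and we fix rewards avoiding all these events.

Take a common multiple $P>N$ of the $q_j$. Change $\rho$ slightly, keeping it $P$-periodic, so that distinct sets of nodes in $[0,N]$ have distinct sums. We may keep (5) and gaps of at least $1$. Order each channel by decreasing $\mu$.

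By Lemma 3, the cycles of $\Gamma(Y_i)$ have positive unperturbed cost for $i\ge1$, and $\Gamma(Y_0)$ has no cycle. Now (a) follows for small $\varepsilon$.

**Choice of $\pi$.** Let $\theta=\theta_i$ be in channel $j$, and put $Y=Y_{i-1}$. Reduce the perturbed costs by the potential $\pi_j+\varepsilon\mu_\theta\tau$. They become $\bar c+\varepsilon\ell$, where $\bar c\ge0$ is the unperturbed reduced cost and
$$\ell(a,b)=\mu_\theta(\tau(b)-\tau(a))-\gamma(a,b).$$
The arcs with $\bar c=0$ are those of $\theta$, those of the later threads of channel $j$, and the reversed arcs of its earlier threads. By (5) and the ordering, a segment $Q$ of one of the latter two kinds, with advance $\Delta$, satisfies
$$\ell(Q)\ge|\Delta|-O(n^5).\tag{6}$$

Consider the finite quotient of $\Gamma(Y)$ by the shift $P$. For small $\varepsilon$, its simple cycles have positive cost, except for $\theta$, which has cost zero. So a $P$-periodic correction $\psi$ makes all reduced costs nonnegative, and zero exactly on $\theta$. Put $\pi=\pi_j+\varepsilon\mu_\theta\tau+\psi$. Then (T1) follows from Lemma 3. By (5), $\psi$ varies by $O(\varepsilon n^5)$ on $\theta$.

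**Shortest paths.** Let $Q$ be any shortest path from $z$ to $\theta$ that meets $\theta$ only at its end. It is simple modulo $P$. There are finitely many such paths up to shifts, so for small $\varepsilon$ it also minimizes $\bar c$.

Erase the cycles of $Q$ modulo the shift $q_j$. The remainder lifts to a path $Q'$ from $z$ to $\theta$ with at most $n^2$ arcs. The erased cycles must have $\bar c=0$. Comparing the perturbed costs gives
$$\ell(Q)\le\ell(Q')+O(n^5)=O(n^6).$$
On the other hand, $Q$ consists of at most $n^2$ arcs with $\bar c>0$ and at most $n^2+1$ segments satisfying (6). The absolute advances of these segments therefore sum to $O(n^7)$. So $Q$ stays within $K$ slices of $z$ if $\kappa$ is large enough. The argument for $d^-$ is symmetric, and (T2) follows.

An $m_c$-tight path from a node that can reach $\theta$ is an initial part of such a path $Q$, possibly followed by a segment of $\theta$. A tight arc from any other node would have zero reduced cost without lying on $\theta$, so there is none. This proves the last claim. □

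### 3.4 Structure of an Optimal Trajectory

Fix $N\ge2T$ and prices $f,g\in\mathbb R^E$, and consider
$$\max_{I,J}\ \{w^N(I,J)+f(I)-g(J)\}.\tag{7}$$

**Theorem 2** *For generic $w$, there are an optimal trajectory $X$ for (7) and a division of the threads into vacant and occupied ones with the following property. Let $X_i$ be the symmetric difference of $X$ and the vacant threads among $\theta_1,\dots,\theta_i$. Then, on $[T_0,N-T_0]$:*

(a) *$X_i$ is a trajectory that is forward relative to $Y_i$.*

(b) *If $\theta_i$ is vacant, it is addable to $X_{i-1}$ relative to $Y_{i-1}$.*

(c) *$X_\nu=\mathbf Z_r$. Equivalently, $X$ is the symmetric difference of the occupied threads.*

*Proof* We work in the perturbed system, which does not affect (a)–(c). Let $X$ be optimal there. For small $\varepsilon$, it is optimal for (7).

We prove by induction that $X_i$ has a certificate $p$ on $W_i=[6i\Lambda,N-6i\Lambda]$ satisfying
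$$p(z)-p(a)<c_{Y_i}(Q)\tag{$*_i$}$$
for every path $Q$ of $\Gamma(Y_i)$ in the window that runs from $z$ to $a$ and goes back by at least $\Lambda$. By (3) and Lemma 6(a), this implies (a). For $i=0$ the condition is vacuous, since every arc of $\Gamma(\emptyset)$ advances.

Write $W_{i-1}=[\alpha,\beta]$, and use Section 3.2 with $Y=Y_{i-1}$ and $\theta=\theta_i$.

*Case 1: no certificate of $X_{i-1}$ on $[\alpha,\beta]$ rises.* Declare $\theta$ occupied, so that $X_i=X_{i-1}$.

*Case 2: some certificate $p$ rises at some $c$.* Declare $\theta$ vacant. Rising is an open condition and the certificates form a full-dimensional polyhedron. We may therefore assume that $u$ takes distinct values on $\theta$.

By Lemma 4(d) and Lemma 2, $p\vee m_c$ certifies $Y$ on $[\alpha+\Lambda,\beta-\Lambda]$. Hence $\max(u,c)$ is nondecreasing along $\theta$ there. By symmetry, so is $\min(u,c)$. Thus $u$ is strictly increasing along $\theta$. Lemma 5 shows that $\theta$ is addable on $[\alpha+3\Lambda,\beta-2\Lambda]$, which gives (b).

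Now apply Lemma 5 on this smaller window to a certificate satisfying $(*_{i-1})$. On $[\alpha+5\Lambda,\beta-5\Lambda]$, the resulting $p'$ makes $\theta$ tight, so it certifies $X_i$. By Lemma 6(b), every $m_c$ satisfies $(*_{i-1})$. Hence so does $p'$, being the minimum of two such potentials.

No certificate of $X_i$ rises on this last window. Indeed, by addability, the reversed arcs of $\theta$ belong to $\Gamma(X_i)$ and have zero reduced cost. So $u$ is nonincreasing along $\theta$ for every certificate. A rising certificate would rise at two values $c<c'$. Lemma 4(d) would then give $u\le c$ on $\theta$ at an early slice and $u\ge c'$ at a late one, a contradiction.

*Completion of the induction.* In both cases we have a window $[\alpha',\beta']\supseteq[\alpha+5\Lambda,\beta-5\Lambda]$ on which no certificate of $X_i$ rises and some certificate satisfies $(*_{i-1})$. The certificates satisfying $(*_{i-1})$ contain a nonempty open set. Let $p$ be one of them, and let $Q$ be a path as in $(*_i)$ inside $[\alpha'+\Lambda,\beta'-\Lambda]$.

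Within a block, every potential that certifies $Y_{i-1}$ and makes $\theta$ tight also certifies $Y_i$. By shortest path duality, each arc of $Q$ can thus be replaced, at no greater cost, by a path in the same block made of arcs of $\Gamma(Y_{i-1})$ and reversed arcs of $\theta$. The reversed arcs have zero reduced cost.

If the new path avoids $\theta$, then $(*_{i-1})$ gives $p(z)-p(a)\le c_{Y_i}(Q)$. Otherwise its reduced cost is at least $d^+(z)+d^-(a)$. Since $p$ does not rise,
$$u(z)-d^+(z)\le u(a)+d^-(a),$$
and the same inequality follows. It holds on an open set of potentials, so it is strict there. This proves $(*_i)$.

For (c), suppose that $X_\nu$ has a token relative to $Y_\nu=\mathbf Z_r$ in $[T_0,N-T_0]$. Trace entering token arcs to an end of $W_\nu$. Reaching the right end contradicts forwardness. Reaching the left end contradicts the last claim of Lemma 3. □

### 3.5 Removal of the Middle Part

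We return to the unperturbed weights. For a thread $\theta$ of channel $j$, we now use Section 3.2 with $Y=\mathbf Z_{j-1}$ and $\pi=\pi_j$. Condition (T2) holds because a shortest path can be chosen simple modulo $q_j$.

The function $d^+$ is $q_j$-periodic and nondecreasing along each thread of channel $j$. It is therefore constant on each of them. In particular, every $\pi_j$-optimal base is $m_c$-optimal, and $m_c$ also certifies $\mathbf Z_j$.

**Lemma 7** *Let $X'$ be forward relative to $\mathbf Z_j$ on $[\alpha,\beta]$, let $p$ certify $X'$, and put $u=p-\pi_j$.*

(a) *If $u\le c$ on $\theta$ throughout $[\alpha,\beta]$, then $p<m_c$ at all nodes of $X'\triangle\mathbf Z_j$ in $[\alpha+2\Lambda,\beta-2\Lambda]$.*

(b) *If $a,b\in\theta$, $\alpha+\Lambda\le\tau(a)$ and $\tau(a)+\Lambda\le\tau(b)\le\beta-2\Lambda$, then $u(b)\le u(a)$.*

*Proof* (a) By Lemma 4(c), some slice $s<\alpha+L$ is $c$-low. By Lemma 2, $p\le m_c$ at all tokens in $[s,\beta-\Lambda]$. Suppose that equality holds at a token in the stated range, and trace entering token arcs from it. By forwardness we reach slice $s$ before slice $\beta-\Lambda$. All the traced arcs are $m_c$-tight.

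We have found a tight path in $\Gamma(\mathbf Z_j)$ that advances by more than $n^2$. Modulo $q_j$, it splits into a simple path and cycles of zero reduced cost. These cycles are reversed threads and go back. So the advance is less than $n^2$, a contradiction.

(b) Suppose that $u(a)<c<u(b)$. Then $p$ rises at $c$, and some slice $s<\alpha+L$ is $c$-low. By Lemma 2, $p\vee m_c$ certifies $\mathbf Z_j$ on $[s,\beta-\Lambda]$. So $\max(u,c)$ is nonincreasing along $\theta$ there. It equals $c$ on slice $s$, which contradicts $u(b)>c$. □

Put $\alpha_0=T_0$ and $\alpha_j=\alpha_{j-1}+(2q_j+4)\Lambda$, so that $\alpha_r\le T-2\Lambda$. For a thread $\theta$ of channel $j$, write $\lambda_\theta=\lambda_j$. Let $a_\theta,b_\theta$ be its unique nodes of the form $(v_j,t)$ with
$$\tau(a_\theta),\ N-\tau(b_\theta)\ \in\ [\alpha_j-\Lambda,\ \alpha_j-\Lambda+q_j).$$

A *configuration* consists of a set $S$ of threads and bases $B_t$ for $0\le t<T$ and $N-T\le t<N$, subject to two conditions.

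- (C1) $B_{T-1}$ meets slice $T$ in $Z_r$, and $B_{N-T}$ meets slice $N-T$ in $E\setminus Z_r$.
- (C2) Each node with time in $(0,T)$ or $(N-T,N)$ lies in exactly one of the bases of its two blocks. The exception is that, for $\theta\notin S$, the node $a_\theta$ lies in neither and $b_\theta$ lies in both.

Its ends are $I=E_0\setminus B_0$ and $J=E_N\cap B_{N-1}$. Its weight is
$$\sum_t\omega_t(B_t)+(N-2T)\,w(Z_r,Z_r)-\sum_{\theta\notin S}\lambda_\theta\bigl(\tau(b_\theta)-\tau(a_\theta)\bigr).\tag{8}$$
Informally, each thread outside $S$ is filled artificially from $a_\theta$ to $b_\theta$, and its weight is subtracted again. Let $G_N(I,J)$ be the maximum of (8) with ends $I,J$.

**Lemma 8** *For $N\ge2T$ we have $G_N=w^N$.*

*Proof* A function on 0-1 vectors, including its infinite values, is determined by its maxima under all linear prices. So it suffices to show that (7) is unchanged when $w^N$ is replaced by $G_N$.

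Take $X$ from Theorem 2. By Proposition 1, it has a certificate $p$ equal to $f$ on slice $0$ and to $g$ on slice $N$. Let $X^{(j)}$ denote $X_i$ after all threads of channels $1,\dots,j$ have been treated.

For $j=1,\dots,r$ in turn, we flip each vacant thread of channel $j$ from $a_\theta$ to $b_\theta$. After stage $j$, the bases on $[\alpha_j,N-\alpha_j]$ are those of $X^{(j)}$. We maintain two potentials $p^-\le p\le p^+$, initially equal to $p$. The current bases will be $p^-$-optimal on $[0,N-\alpha_j]$ and $p^+$-optimal on $[\alpha_j,N]$. We describe stage $j$ for $p^-$; the construction of $p^+$ is its mirror image. Put $u^\pm=p^\pm-\pi_j$.

*Making the vacant threads tight.* Take the vacant threads $\theta_i$ of channel $j$ in order. Suppose that $p^-$ certifies $X^{(j-1)}$ and that $u^-$ is constant on each one already treated. By Theorem 2(b), $p^-$ then certifies $X_{i-1}$ on the current window, and $u^-$ is nondecreasing along $\theta_i$.

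Apply Lemma 5 to $X^{(j-1)}$, $\mathbf Z_{j-1}$ and $\theta_i$, leaving $p^-$ unchanged on earlier slices. This makes $u^-$ constant on $\theta_i$, and it remains constant on the threads already treated. Each application shrinks the window by at most $2\Lambda$ at each end.

Put $\alpha=\alpha_j-4\Lambda$ and $\beta=N-\alpha$. On $[\alpha,\beta]$, the potential $p^-$ now certifies both $X^{(j-1)}$ and $X^{(j)}$. On each vacant thread $\theta$ of the channel, $u^-$ has a constant value $c_\theta$.

*Flipping the segments.* For small $\eta>0$, let $m$ be the minimum of the functions $\pi_j+c_\theta-\eta+d^+_\theta$ over these threads. By (2), $m$ certifies $\mathbf Z_j$. Since $m-\pi_j$ is constant on each thread of the channel, every $\pi_j$-optimal base is $m$-optimal.

On $[\alpha+2\Lambda,\beta-2\Lambda]$, the set $\{p^->m\}$ contains these vacant threads. By Lemma 7(a), it contains no node of $X^{(j)}\triangle\mathbf Z_j$. By Lemma 1(b), any set of their arcs can be flipped back in $B_t(X^{(j)})$, with the same change of weight as in $B_t(\mathbf Z_j)$.

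So flipping just the segments from $a_\theta$ to $b_\theta$ in $X^{(j-1)}$ gives bases. They are optimal for both $p^-$ and $p^+$, because $u^\pm$ is constant on each segment. Each segment adds $\lambda_j(\tau(b_\theta)-\tau(a_\theta))$ to the weight.

*Dual conditions for the threads.* We claim that
$$u^-(a_\theta)\le u^+(b_\theta)\ \ \text{if $\theta$ is vacant},\qquad u^-(a_\theta)\ge u^+(b_\theta)\ \ \text{if $\theta$ is occupied}.\tag{9}$$
The first inequality follows from constancy and $p^-\le p^+$. Let $\theta$ be occupied, and take $z\in\theta$ on slice $\lfloor N/2\rfloor$. We show that $p^-(z)=p(z)$.

Suppose that stage $j$ lowered $p^-(z)$. The functions used in this stage differ from $\pi_j$ by constants on $\theta$. Hence $u^-\le u^-(z)$ on $\theta$ throughout $[\alpha,\beta]$. Lemma 7(a) gives $z\notin X^{(j)}\triangle\mathbf Z_j$. Since $\theta$ was not flipped, $z\in X^{(j-1)}\triangle\mathbf Z_{j-1}$. But Lemma 5 does not change potentials at tokens, a contradiction.

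Thus, if $p^-(z)<p(z)$, we have $p^-(z)=m'(z)$ for a function $m'$ used in a stage $k<j$. Here $p^-\le m'$ on $[\alpha,\beta]$, and $m'-\pi_k$ is $q_k$-periodic. Shift $z$ back by a multiple $h\in[\Lambda,2\Lambda]$ of $q_jq_k$, obtaining $z'\in\theta$. Then
$$u^-(z')\le(m'-\pi_j)(z')=u^-(z)-(\lambda_k-\lambda_j)h<u^-(z),$$
contrary to Lemma 7(b).

So $p^-(z)=p(z)$, and by symmetry $p^+(z)=p(z)$. Lemma 7(b) and its mirror image give
$$u^-(a_\theta)\ge u^-(z)=u^+(z)\ge u^+(b_\theta).$$
This proves (9). Later stages change neither $p^-(a_\theta)$ nor $p^+(b_\theta)$.

*Optimality.* By Theorem 2(c), after stage $r$ we have a configuration in which $S$ is the set of occupied threads. It has the same ends and weight as $X$. For an arbitrary configuration, (C1) and (C2) show that its weight plus $f(I)-g(J)$ equals
$$\sum_{t<T}(\omega_t-p^-)(B_t)+\sum_{t\ge N-T}(\omega_t-p^+)(B_t)+\sum_{\theta\notin S}\bigl(u^+(b_\theta)-u^-(a_\theta)\bigr)+\text{const},$$
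where $u^\pm$ refers to the channel of $\theta$. Our configuration maximizes each term of the first two sums. By (9), it also maximizes the third sum. □

*Proof of Theorem 1* Let $\Theta=\{(j,s):1\le j\le r,\ s\in\mathbb Z/q_j\mathbb Z\}$, with $\sigma(j,s)=(j,s-1)$ and $\lambda(j,s)=\lambda_j$. Give a thread of channel $j$ the left label $(j,\tau(a_\theta)-T)$ and the right label $(j,\tau(b_\theta)-N+T)$. The right label is the image of the left one under $\sigma^{N-2T}$.

Using left labels, define
$$U(I,S)=\max\sum_{t<T}\omega_t(B_t)-\sum_{\theta\notin S}\lambda_\theta\bigl(T-\tau(a_\theta)\bigr),$$
where the maximum is over the left halves satisfying (C1) and (C2) with end $I$. Define $V(S,J)$ symmetrically, using right labels. Neither function depends on $N$. Since $w(Z_r,Z_r)=\sum_\theta\lambda_\theta$, the rest of (8) is $(N-2T)\sum_{\theta\in S}\lambda_\theta$. Thus Lemma 8 gives (4).

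Up to an affine term, $U$ is obtained from $\bigoplus_{t<T}\omega_t$ by aggregating the two copies of each node and restricting to a box. The aggregated coordinate at $a_\theta$ is the indicator of $\theta\in S$. By (F3), $(E\setminus I)\sqcup S\mapsto U(I,S)$ is a valuated matroid. Counting elements shows that $|I|=|S|$ on its bases. The same holds for $V$. Finally, (4) at $(\emptyset,\emptyset)$ shows that $U(\emptyset,\emptyset)$ and $V(\emptyset,\emptyset)$ are finite.

It remains to remove genericity. Identify $E$ with $\{1,\dots,n\}$, and put $\xi(e)=(2n+1)^e$. No nonzero integer vector with entries in $[-n,n]$ is orthogonal to $\xi$. Hence $w(I,J)+\eta\,\xi(I)$ is generic for all small $\eta>0$, and its sets $Z_j$ do not depend on $\eta$. The constraints defining $U$, $V$ and $G_N$ then do not depend on $\eta$ either. Letting $\eta\to0$ proves Lemma 8 and the theorem for $w$. □

### 3.6 Algorithm Description

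The threads are needed only in the proof. The algorithm uses just the sets $Z_j$.

*Step 0: Initialization.* If $N<2T$, optimize directly over the trajectories on $[0,N]$ and halt.

*Step 1: Eigenvalues.* Compute $Z_0,\dots,Z_r$ for $w+\eta\xi$, treating $\eta$ as an infinitesimal. Read off $q_j$, $\lambda_j$ and $v_j$, and discard $\eta$.

*Step 2: Links.* For each $j$, pair the $q_j$ nodes $a_\theta$ with the $q_j$ nodes $b_\theta$ so that $\tau(a_\theta)\equiv\tau(b_\theta)\pmod{q_j}$.

*Step 3: Outputs.* Maximize (8). Fixing the ends gives $w^N(I,J)$. Fixing only their size $k$ gives $\delta_k(w^N)$.

## 4 Example

Let $w$ be the valuated bimatroid of
$$A(x)=\begin{pmatrix}x^2&x&0\\0&0&x\\x&0&0\end{pmatrix}.$$
The nonzero principal minors belong to $Z_0=\emptyset$, $Z_1=\{1\}$ and $Z_2=\{1,2,3\}$, and have degrees $0,2,3$. Hence $(q_1,\lambda_1)=(1,2)$ and $(q_2,\lambda_2)=(2,\tfrac12)$. The permutation $\sigma$ has one fixed point and one cycle of length two.

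The thread of channel 1 stays at element $1$. Adding either thread of channel 2 gives a trajectory alternating between $\{1,2\}$ and $\{1,3\}$, with weights $3$ and $2$. The entire sequence is
$$\delta_1(w^N)=2N,\qquad\delta_2(w^N)=\lceil5N/2\rceil,\qquad\delta_3(w^N)=3N.$$

For odd $N\ge3$, an optimal trajectory from $\{1,2\}$ to $\{1,2\}$ uses the detour
$$\{1,2\}\to\{2,3\}\to\{1,3\}\to\{1,2\}$$
exactly once, and has weight $(5N-3)/2$. The detour switches between the two threads of channel 2, and it can replace a part of the alternation anywhere in the horizon. The perturbation of Section 3.3 moves it to one end, where it becomes part of $U$ or $V$.

## 5 Complexity Analysis

### 5.1 Powers of Valuated Bimatroids

**Theorem 3** *Let $w$ be as in Theorem 1, given by a value oracle, and let $N\ge1$ be given in binary. Any value $w^N(I,J)$, and the entire sequence $\{\delta_k(w^N)\}_{k=0}^n$, can be computed deterministically with a number of oracle calls and arithmetic operations polynomial in $n$, once the residues of $N$ modulo $1,\dots,n$ are known.*

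*Proof* The envelope has at most $n+1$ vertices. The method of Eisner–Severance [6] finds them by maximizing $w(Z,Z)+\eta\xi(Z)-\lambda|Z|$ for $O(n)$ values of $\lambda$. Each maximization is an instance of (F4). Since (F4) uses only additions and comparisons, $\eta$ and the initial value $\lambda=-\infty$ can be handled lexicographically.

Step 3 maximizes a direct sum of $2T$ copies of $\omega$, plus an affine function, on $4nT$ elements. Its constraints describe the bases of a laminar matroid. Indeed, the four copies of $a_\theta$ and $b_\theta$ must contain two chosen elements, at most one of which is a copy of $a_\theta$. All other constraints are partition constraints. So (F4) applies to Step 3, and likewise to Step 0. □

### 5.2 Chains of Polynomial Matrices

Let $A_0(x),A_1(x)$ be $n\times n$ polynomial matrices of degree at most $d$, with $d\ge1$, over a field $F$. Let $\Xi_1,\dots,\Xi_N$ be diagonal matrices whose diagonal entries are independent indeterminates. Consider the $Nn\times(N+1)n$ matrix
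$$\mathbf A_N(x)=\begin{pmatrix}A_0&A_1\Xi_1&&\\&\ddots&\ddots&\\&&A_0&A_1\Xi_N\end{pmatrix}.$$
The exponents of its Smith–McMillan form at infinity are the nonincreasing integers $t_k=\delta_k(\mathbf A_N)-\delta_{k-1}(\mathbf A_N)$, for $1\le k\le\operatorname{rank}\mathbf A_N$.

**Theorem 4** *The exponents $t_k$ take only $O(nd+n^3)$ distinct values. These values and their multiplicities, and hence every $\delta_k(\mathbf A_N)$, can be computed deterministically with a number of field and bit operations polynomial in $n$, $d$ and $\log N$.*

*Proof* For an integer $s$, put
$$\Phi_N(s)=\max_{k\ge0}\{\delta_k(\mathbf A_N)+ks\}=\sum_k\max(t_k+s,0),$$
$$w_s(I,J)=\max\{\deg\det(A_0\ A_1)[H,I'\sqcup J]+s|H|\ :\ I'\subseteq E\setminus I,\ |H|=|I'|+|J|\}.$$
Expand a minor of $\mathbf A_N$ along its block rows. Different terms carry different monomials in the $\Xi_t$, so they do not cancel. Hence
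$$\Phi_N(s)=\max_{J_0,\dots,J_N}\sum_{t=1}^Nw_s(J_{t-1},J_t).$$

The function $(E\setminus I)\sqcup J\mapsto w_s(I,J)$ arises from a valuated matroid by adding a linear function, projecting, and maximizing over subsets. It is therefore M$^\natural$-concave [14], and (F4) evaluates it with polynomially many determinant computations.

Add $n$ dummy rows and $n$ dummy columns. For dummy sets $I^\circ,J^\circ$, put $\tilde w_s(I\sqcup I^\circ,J\sqcup J^\circ)=w_s(I,J)$ if the two arguments have equal size, and $-\infty$ otherwise. This is the standard lift of an M$^\natural$-concave function, and $\tilde w_s$ is a valuated bimatroid. Every $J_t$ can be padded to size $n$, so $\Phi_N(s)=\max_k\delta_k(\tilde w_s^N)$. After subtracting the constant $\tilde w_s(\emptyset,\emptyset)$, we can evaluate this by Theorem 3.

Next, put $\phi(s)=\max_Zw_s(Z,Z)$. The finite values of $\tilde w_s$ have absolute value at most $W=n(d+|s|)$. A best constant trajectory has a time-independent certificate by Proposition 1. Since (2) is a system of difference constraints, this certificate can be chosen with entries $O(nW)$. Thus
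$$N\phi(s)\le\Phi_N(s)\le N\phi(s)+O\bigl(n^3(d+|s|)\bigr).\tag{10}$$

The function $\phi$ is a maximum of affine functions with integer slopes and intercepts in $[0,nd]$. It is therefore affine for $s\ge s_0:=nd$, with slope $\zeta$ say. Letting $s\to\infty$ in (10) gives $\operatorname{rank}\mathbf A_N\le N\zeta+O(n^3)$. Also,
$$\#\{k:t_k>-2s_0\}\ge\frac{\Phi_N(2s_0)-\Phi_N(s_0)}{s_0}\ge N\zeta-O(n^3).$$
So all but $O(n^3)$ exponents are integers in $(-2nd,d]$. This proves the first claim.

Finally, $\Phi_N(s+1)-\Phi_N(s)$ counts the exponents that are at least $-s$, and all exponents lie in $[-Nnd,d]$. Bisection finds each distinct value and its multiplicity with $O(\log(2Nnd))$ evaluations of $\Phi_N$. □

## 6 Conclusion

After polynomially many steps, the powers of any valuated bimatroid factor through the powers of a weighted permutation. This yields the entire sequence of maximum degrees of minors for exponentially long cascades and chains with independent couplings. Without that independence, cancellations between stages can occur, and our results do not cover them.

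We have not optimized the threshold $O(n^9)$. It cannot be smaller than $(n-1)^2+1$ in general. The support of the right-hand side of (4) is periodic in $N$, whereas the powers of Wielandt's primitive matrix first become positive at that exponent. The true order of the threshold remains open.
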